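\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon
\newtheorem{prop}{Proposition}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\epsmis}{\varepsilon_{\text{mis}}}
\newcommand{\epstol}{\varepsilon_{\text{tol}}}
\newcommand{\epseff}{\varepsilon_{\text{eff}}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
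\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\rf}{\mathsf{ref}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Minimax Regret with Polylogarithmic Memory for\\ Misspecified Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study misspecified linear Markov decision processes with dimension $d$, horizon $H$, arbitrary initial states, and an unknown misspecification level $\epsmis$. Given a tolerance $\epstol$, our algorithm has regret $\tilde O(d\sqrt{H^3K}+\sqrt d H^2K\epsmis+d^{4.5}H^6)+O(K\epstol)$ after $K$ episodes. Its space and per-episode time are independent of $K$ and polylogarithmic in $1/\epstol$. The first two regret terms are optimal up to logarithms. In comparison, the algorithm of \citet{vial2022} has the leading term $\sqrt{d^3H^4K}$, and its costs grow as $\epstol^{-2}$. Taking $\epstol=1/K$ gives the minimax rate with memory polylogarithmic in $K$, which to our knowledge is new even without misspecification. The algorithm stores no transitions. It regresses on frozen targets and refreshes them only when a test finds them stale, and we show that $\tilde O(dH)$ refreshes per step suffice.
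\end{abstract}

\section{Introduction}\label{secIntro}

Linear Markov decision processes (LMDPs) are a basic model of reinforcement learning with function approximation. Rewards and transitions are linear in a known $d$-dimensional feature, so the cost of learning does not depend on the number of states. The misspecified version (MLMDP) of \citet{jin2020} asks only that linearity hold up to an error $\epsmis$. A learner plays $K$ episodes of length $H$, with a finite action set $\A$ and arbitrary initial states, and is judged by its regret $R(K)$.

\citet{vial2022} asked for an algorithm whose long-run average regret is controlled by $\epsmis$ and a tolerance $\epstol$, whose costs stay bounded as $K$ grows, and which is not told $\epsmis$. Their Theorem 1 shows that \texttt{Sup-LSVI-UCB} is such an algorithm. With $K_{\text{tol}}=\min\{(d/\epstol)^2,K\}$, it satisfies
\begin{equation}\label{eqVial}
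R(K)=\tilde O\Big(\sqrt{d^3H^4K_{\text{tol}}}+\sqrt{H^3K}+\sqrt dH^2K\max\{\epsmis,\epstol\}\Big)
\end{equation}
with probability $1-\delta$, using $\tilde O(d^2H+dH|\A|K_{\text{tol}})$ space and $\tilde O(d^2H|\A|K_{\text{tol}})$ time per episode.

This result leaves two gaps. The statistical term in \eqref{eqVial} exceeds the $\Omega(d\sqrt{H^3K})$ lower bound by a factor $\sqrt{dH}$. Also, $\sqrt K$ regret requires $\epstol$ of order $1/\sqrt K$, and then the space and the time per episode are linear in $K$. We close both gaps by meeting the following requirements, of which the first two strengthen those of \citet{vial2022}.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt,label=(P\arabic*)]
\item\label{itRegret} {\bf Optimal regret:} With high probability, for all $K$, the regret is at most $d\sqrt{H^3K}+\sqrt dH^2K\epsmis+K\epstol+\mathrm{poly}(d,H)$, up to logarithmic factors that do not involve $K$.
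\item\label{itComp} {\bf Polylogarithmic complexity:} Space and per-episode time are polynomial in $d$, $H$, $|\A|$, and $\log\frac1{\delta\epstol}$.
\item\label{itPar} {\bf Parameter free:} The algorithm does not use $\epsmis$.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Regret and space when tolerances are tuned to $K$. Constants and logarithms, including $\log K$, are omitted.}\label{tabSummary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
{\bf Algorithm}&{\bf Regret bound}&{\bf Space}&$\epsmis$\\
\hline
Ours (Corollary \ref{corKnownK})&$d\sqrt{H^3K}+\sqrt dH^2K\epsmis+d^{4.5}H^6$&$d^4H^2$&unknown\\
\citet{vial2022}&$\sqrt{d^3H^4K}+\sqrt dH^2K\epsmis$&linear in $K$&unknown\\
\citet{jin2020}&$\sqrt{d^3H^4K}+dH^2K\epsmis$&linear in $K$&known\\
\citet{he2023}&$d\sqrt{H^3K}+d^7H^8$&linear in $K$&zero\\
\citet{zhao2026}&$d\sqrt{H^3K}+d^5H^4$&linear in $K$&zero\\
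\citet{zanette2022}$^*$&$\sqrt{d^3H^6K}$&$d^3H^2$&zero\\
\hline
Lower bound (Remark \ref{remOptimal})&$d\sqrt{H^3K}+\sqrt dH^2K\epsmis$&any&known\\
\hline
\end{tabular}

\smallskip
{\footnotesize $^*$Requires i.i.d.\ initial states. Rescaled to values in $[0,H]$. A different notion of misspecification is also treated there.}
\end{table}

The main obstacle is \ref{itComp}. Least-squares value iteration (LSVI) relabels its old transitions whenever the next-step value estimate changes, so it must keep them. If initial states are i.i.d., one can replay old policies to regenerate the data \citep{zanette2022}. With arbitrary initial states, data that has been discarded may never be seen again.

{\bf Contributions:}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf A restart rule for frozen targets:} We restart the regressions at a step only when their target is stale by a factor $1+1/H$ on average over the observed transitions. The low rank of the transition kernel implies that this happens only $\tilde O(dH)$ times, however often the next-step estimate changes (Proposition \ref{propRestart}). This rule and its analysis are the main new ingredients.
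\item {\bf The \texttt{Sup-Stream-UCB} algorithm:} Section \ref{secAlgMDP} combines the rule with a one-pass regression that tolerates misspecification (Section \ref{secAlgReg}) and with a reference-advantage decomposition. The decomposition keeps the number of restarts out of the leading term.
\item {\bf Optimal guarantees:} Theorem \ref{thmMain} establishes \ref{itRegret}, \ref{itComp}, and \ref{itPar}; see Table \ref{tabSummary}. Proposition \ref{propLower} shows that the coefficient $\sqrt dH^2$ of $K\epsmis$ is necessary up to a logarithm.
\end{itemize}

\subsection{Related work}\label{secRelated}

{\bf MLMDP:} The closest work is \citet{vial2022}, which extends the bandit result of \citet{takemura2021}. \citet{zhang2024} refined that algorithm to get $\tilde O(d^3H^5/\Delta)$ regret when there is a suboptimality gap $\Delta$ and $\epsmis$ is below roughly $\Delta/(\sqrt dH^2)$. \citet{li2024} allow a weaker, averaged form of misspecification and remove the need to know it, assuming a fixed initial state. Neither paper attains the minimax rate, and both store transitions.

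{\bf Minimax regret for LMDPs:} \citet{zhou2021} proved the $\Omega(d\sqrt{H^3K})$ lower bound, and \citet{he2023} and \citet{agarwal2023} matched it. The latter allow approximate completeness but take its level as an input. \citet{zhao2026} reduced the additive term to $d^5H^4$ and gave variance-dependent bounds, which we do not pursue. These algorithms keep their whole history.

{\bf Memory-efficient algorithms:} In tabular MDPs, $Q$-learning has $\sqrt K$ regret \citep{jin2018}, and reference-advantage decomposition makes it minimax optimal \citep{zhang2020,li2021}. For LMDPs with i.i.d.\ initial states, \citet{zanette2022} use frozen targets and policy replay. Their space bound is a factor $d$ below ours, and their $\sqrt K$ term is a factor $\sqrt{dH^3}$ above ours. For arbitrary initial states, \citet{john2024} reset LSVI periodically, which gives space of order $K^\alpha$ and regret of order $K^{1-\alpha/2}$.

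{\bf Borrowed techniques:} Phases go back to \citet{auer2002} and \citet{chu2011}, and \citet{he2021} assign samples to phases without eliminating actions. Our sample weights are those of \citet{zhao2023}, and rare updates are from \citet{abbasi2011}. Monotone upper and lower value estimates appear in \citet{he2023}. Fixing a reference value once the two estimates are close is due to \citet{li2021}. The analysis uses the $1+1/H$ recursion of \citet{jin2018}, the total variance argument of \citet{azar2017}, clipping in the spirit of \citet{simchowitz2019}, and the $\cosh$ method of \citet{pinelis1994}. The last step of Proposition \ref{propRestart} is the determinant argument that bounds the eluder dimension of linear classes \citep{russo2013}.

\section{Preliminaries}\label{secPrelim}

{\bf Finite-horizon MDP:} The MDP has a measurable state space $\S$, a finite action set $\A$, mean rewards $r_h:\S\times\A\to[0,1]$, and kernels $P_h$ for $h\in[H]=\{1,\dots,H\}$. For bounded measurable $f:\S\to\R$, write
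\[
P_hf(s,a)=\int f(s')\,P_h(ds'|s,a),\qquad T_hf=r_h+P_hf .
\]
A policy $\pi=(\pi_h)_{h\in[H]}$ has values $Q_h^\pi=T_hV_{h+1}^\pi$ and $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$. The optimal values satisfy $Q_h^\star=T_hV^\star_{h+1}$ and $V^\star_h=\max_aQ_h^\star(\cdot,a)$. Every quantity with subscript $H+1$, other than a state, is zero.

{\bf MLMDP:} The following assumption is in force throughout.
\begin{ass}[MLMDP]\label{assLin}
There is a known map $\phi:\S\times\A\to\R^d$ with $\|\phi\|_2\le1$. For each $h$ there are an unknown $\theta_h\in\R^d$ and an unknown vector $\mu_h$ of $d$ signed measures such that, for all $(s,a)$ and all measurable $f:\S\to[-1,1]$,
\begin{gather*}
|r_h(s,a)-\phi(s,a)^\trans\theta_h|\le\epsmis,\qquad \Big|P_hf(s,a)-\phi(s,a)^\trans\!\int f\,d\mu_h\Big|\le\epsmis,\\
\|\theta_h\|_2\le\sqrt d,\qquad\Big\|\int f\,d\mu_h\Big\|_2\le\sqrt d .
\end{gather*}
\end{ass}

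\begin{rem}[Comparison to prior work]
The second inequality says that $\|P_h(\cdot|s,a)-\phi(s,a)^\trans\mu_h\|_1\le\epsmis$. The last is implied by the condition $\int\|\mu_h\|_2\le\sqrt d$ of \citet{vial2022}. So their assumption implies ours.
\end{rem}

{\bf Regret:} In episode $k$ the learner fixes a policy $\pi^k$ and receives a state $s_1^k$, which may depend on the past. At step $h$ it plays $a_h^k=\pi_h^k(s_h^k)$ and observes a reward $r_h^k\in[0,1]$ and a state $s_{h+1}^k$. Let $\F_h^k$ be the history up to and including $(s_h^k,a_h^k)$, and let $\E_h^k=\E[\,\cdot\,|\F_h^k]$. Given $\F_h^k$, the reward has mean $r_h(s_h^k,a_h^k)$ and the next state has law $P_h(\cdot|s_h^k,a_h^k)$. We abbreviate $P_h^kf=P_hf(s_h^k,a_h^k)$. The regret is
\[
R(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

{\bf Parameters and conventions:} Given $\epstol,\delta\in(0,1)$, let $L$ be the smallest positive integer such that
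\begin{equation}\label{eqL}
2^L\ge(dHL\iota/\epstol)^6,\qquad\text{where }\iota=4\log(10dHL/\delta).
\end{equation}
Thus $L=O(\log(2dH/\epstol)+\log\log(3/\delta))$. Set
\begin{equation}\label{eqParams}
D=4dL,\quad N=100dHL,\quad E=1+2LN,\quad\rho=\frac1{L\sqrt d},\quad\bar c=\frac\rho{2H},\quad\lambda=\frac1{d2^L}.
\end{equation}
Since $\iota>9$, we have $2^L\ge\max\{D,\iota,17H^2\}$. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides powers of $L$ and $\iota$. We write $(x)_+=\max\{x,0\}$ and $\|x\|_\Lambda^2=x^\trans\Lambda x$, and $\mathcal P_{[x,y]}$ is the projection onto $[x,y]$. Space is counted in real numbers and time in arithmetic operations, with a feature evaluation costing $O(d)$.

\section{Regression algorithm}\label{secAlgReg}

Our basic tool is \texttt{Sup-Reg} (Algorithm \ref{algReg}), a one-pass regression whose confidence bounds are valid up to a small multiple of $\epsmis$.

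{\bf Warm-up: why phases help:} A least-squares prediction at $x$ is a linear combination of the labels. With $n$ samples and design matrix $\Lambda$, the coefficients have $\ell_1$ norm at most $\sqrt n\|x\|_{\Lambda^{-1}}$, and misspecification is amplified by this norm. Phase $l$ accepts only samples with $\|x\|^2_{\Lambda^{-1}}>2^{-l}$, which forces $n<D2^l$. It answers only queries with $\|x\|^2_{\Lambda^{-1}}=O(2^{-l})$. The amplification is therefore $O(\sqrt D)$ in every phase.

{\bf General case:} A sample is a tuple $(x,y,p,z)$ with feature $x$ and label $y$. The number $p$ is a guess of $y$ made before $y$ is seen, so the conditional mean of $(y-p)^2$ is at least the variance of $y$. The number $z\ge0$ accounts for drift: its conditional mean will bound how far the regression target can still move at this sample.

\begin{algorithm}[t]
\caption{\texttt{Sup-Reg}}\label{algReg}
\For{phase $l=1,\dots,L$}{
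$\Lambda_l=\lambda I$, $v_l=0$, $n_l=W_l=Z_l=0$; publish the certificate \eqref{eqCert}\;
}
\For{each incoming sample $(x,y,p,z)$}{
Let $l$ be the smallest phase with $\|x\|^2_{\Lambda_l^{-1}}>2^{-l}$, or $l=L+1$ if there is none\;\label{lnPhase}
\If{$l\le L$}{
$\omega=2^{-l}/\|x\|^2_{\Lambda_l^{-1}}$\;
Add $\omega xx^\trans$ to $\Lambda_l$, $\omega xy$ to $v_l$, $1$ to $n_l$, $(y-p)^2$ to $W_l$, and $z$ to $Z_l$\;
\lIf{$2^l$ divides $n_l$}{publish the certificate \eqref{eqCert}}
}
}
\end{algorithm}

{\bf Certificates:} From time to time, phase $l$ publishes a \emph{certificate}
\begin{equation}\label{eqCert}
(l,\Lambda_l^{-1},w,b),\qquad w=\Lambda_l^{-1}v_l,\qquad b=20\cdot2^{-l}\big(\sqrt{\iota W_l}+Z_l+H\iota\big).
\end{equation}
It is never modified afterwards. A certificate $(l,\Lambda^{-1},w,b)$ \emph{covers} $x$ if $\|x\|_{\Lambda^{-1}}^2\le3\cdot2^{-l}$. In that case it predicts $x^\trans w$ with \emph{radius} $b$. The \emph{phase of a sample} is the value $l\in[L+1]$ found in Line \ref{lnPhase}.

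\section{MLMDP algorithm}\label{secAlgMDP}

\texttt{Sup-Stream-UCB} (Algorithm \ref{algMain}) runs six copies of \texttt{Sup-Reg} at each step $h$. There is one for each sign in $\{+,-\}$ and each type in $\{\val,\adv,\rf\}$, standing for value, advantage, and reference. Each step divides the episodes into its own consecutive \emph{epochs}, and $t_h^k$ is the first episode of the step-$h$ epoch that contains $k$. The $\val$ and $\adv$ copies are replaced by new ones at the start of each epoch. The $\rf$ copies are never replaced. All certificates are kept, and $\mathcal C_h^k$ denotes those published at step $h$ before episode $k$ begins.

{\bf Value estimates:} For a type $\mathsf u$, let $q^{k,+}_{h,\mathsf u}(s,a)$ be the minimum of $\phi(s,a)^\trans w+b$ over the certificates in $\mathcal C_h^k$ of type $\mathsf u$ and sign $+$ that cover $\phi(s,a)$. Let $q^{k,-}_{h,\mathsf u}(s,a)$ be the maximum of $\phi(s,a)^\trans w-b$ over the corresponding certificates of sign $-$. An empty minimum is $+\infty$ and an empty maximum is $-\infty$. Put
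\[
\hat Q_h^{k,+}=\min\big\{q^{k,+}_{h,\val},\ q^{k,+}_{h,\rf}+q^{k,+}_{h,\adv}\big\},\qquad
\hat Q_h^{k,-}=\max\big\{q^{k,-}_{h,\val},\ q^{k,-}_{h,\rf}+q^{k,-}_{h,\adv}\big\}.
\]
Misspecification can make these bounds cross, so we turn them into nested intervals. Starting from $Q_h^{0,-}=0$ and $Q_h^{0,+}=H-h+1$, define pointwise
\begin{equation}\label{eqQ}
Q_h^{k,+}=\mathcal P_{[Q_h^{k-1,-},\,Q_h^{k-1,+}]}\big(\hat Q_h^{k,+}\big),\qquad
Q_h^{k,-}=\mathcal P_{[Q_h^{k-1,-},\,Q_h^{k,+}]}\big(\hat Q_h^{k,-}\big).
\end{equation}
The policy $\pi_h^k$ is greedy for $Q_h^{k,+}$, with ties broken in a fixed order. The value estimates and their \emph{gaps} are
\[
V_h^{k,\pm}=\max_{a}Q_h^{k,\pm}(\cdot,a),\qquad G_h^k=V_h^{k,+}-V_h^{k,-},\qquad g_h^k=(Q_h^{k,+}-Q_h^{k,-})(s_h^k,a_h^k).
\]

{\bf Reference and advantage:} State $s$ \emph{settles} at time $k_h^\circ(s)=\min\{k\ge0:G_h^k(s)\le\rho\}$, which may be infinite. The reference $U$, the advantage $A$, and the drift bound $B$ are
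\[
U_h^{k,\pm}(s)=V_h^{\min\{k,k_h^\circ(s)\},\pm}(s),\qquad A_h^{k,\pm}=V_h^{k,\pm}-U_h^{k,\pm},\qquad B_h^k=G_h^k\,\ind(G_h^k>\rho).
\]
None of these functions is tabulated. Each is evaluated on demand by scanning the certificates.

{\bf Samples:} After episode $k$, each step-$h$ copy receives one sample with $x=\phi(s_h^k,a_h^k)$. Writing $t=t_h^k$ and $s'=s_{h+1}^k$, the other entries are
\begin{equation}\label{eqSamples}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&y&p&z\\\hline
(\val,\pm)&r_h^k+V_{h+1}^{t,\pm}(s')&0&0\\
(\adv,\pm)&A_{h+1}^{t,\pm}(s')&0&0\\
(\rf,\pm)&r_h^k+U_{h+1}^{k,\pm}(s')&V_h^{k,+}(s_h^k)&B_{h+1}^k(s')
\end{array}
\end{equation}

{\bf Restart rule:} For $c\in\{0,\bar c\}$, define the clipped gap $F_h^{k,c}=(G_h^k-(H-h+1)c)_+$. Each step has $2L$ \emph{monitors}, indexed by $(c,\kappa)\in\{0,\bar c\}\times\{2^{-1},\dots,2^{-L}\}$. A monitor holds a statistic that is zero at the start of each epoch. If $g_h^k\ge(H-h+1)c$, episode $k$ adds to it the amount
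\begin{equation}\label{eqMonitor}
F_{h+1}^{t,c}(s')-\big(1+\tfrac1H\big)F_{h+1}^{k,c}(s')-\kappa .
\end{equation}
The monitor \emph{fires} if its statistic exceeds $2H\iota$ and it has so far fired fewer than $N$ times. The epoch ends when any monitor of that step fires. Hence each step has at most $E$ epochs on every sample path.

\begin{algorithm}[t]
\caption{$\texttt{Sup-Stream-UCB}(\epstol,\delta)$}\label{algMain}
Set the parameters by \eqref{eqL} and \eqref{eqParams}\;
For each $h\in[H]$, start six copies of \texttt{Sup-Reg} and set all monitor statistics to $0$\;
\For{episode $k=1,2,\dots$}{
Observe $s_1^k$\;
\For{step $h=1,\dots,H$}{
Play $a_h^k=\argmax_aQ_h^{k,+}(s_h^k,a)$; observe $r_h^k$ and $s_{h+1}^k$\;
}
\For{step $h=1,\dots,H$}{
Pass the samples \eqref{eqSamples} to the six step-$h$ copies and keep any new certificates\;
Add \eqref{eqMonitor} to each step-$h$ monitor $(c,\kappa)$ for which $g_h^k\ge(H-h+1)c$\;
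\If{some step-$h$ monitor fires}{
Begin a new step-$h$ epoch at episode $k+1$ and reset the step-$h$ statistics\;
Replace the four step-$h$ copies of types $\val$ and $\adv$ by new ones\;
}
}
}
\end{algorithm}

The cap $N$ bounds the complexity, but we need at least one useful monitor never to reach it. This follows from the next result, which is proved in Appendix \ref{appRestartProof}. We write $\nu(f)=\int f\,d\nu$.

\begin{prop}[Few multiplicative drops]\label{propRestart}
Let $\kappa>0$ satisfy $\kappa\ge8H\epsmis$. Let $f_1\ge\dots\ge f_{n+1}$ be measurable functions from $\S$ to $[0,H]$. Let each of $\nu_1,\dots,\nu_n$ be a finite convex combination of the measures $P_h(\cdot|s,a)$, for one fixed $h$. If
\begin{equation}\label{eqDrop}
\nu_i(f_i-f_{i+1})\ge\frac{\nu_i(f_{i+1})}{4H}+\frac\kappa2\qquad\text{for all }i\in[n],
\end{equation}
then $n\le40dH\log(1+16H^2/\kappa^2)$.
\end{prop}

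\begin{rem}[Why a test is needed]
Each regression publishes $\tilde O(d)$ certificates. If step $h$ restarted whenever the step-$(h+1)$ estimate changed, the natural bound on the number of restarts would be exponential in $H$. If it restarted after each additive change of size $\kappa$, the bound would be polynomial in $1/\kappa$. The multiplicative test gives a bound logarithmic in $1/\kappa$, and the staleness it tolerates compounds to a constant over $H$ steps. The grid of values $\kappa$ lets us avoid knowing $\epsmis$.
\end{rem}

\begin{rem}[The three types]
Restarts inflate the noise of a regression by $\sqrt E$. The $\adv$ copies can afford this because their labels are at most $\rho$ in absolute value. The $\rf$ copies never restart, and instead pay for visits to unsettled states. The $\val$ copies give a cruder bound that does not involve this payment, and we use it to limit those visits without circularity.
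\end{rem}

\section{Main results}\label{secResults}

Algorithm \ref{algMain} uses neither $\epsmis$ nor $K$, so \ref{itPar} holds. Our main theorem gives \ref{itRegret} and \ref{itComp}.

\begin{thm}[General result]\label{thmMain}
Under Assumption \ref{assLin}, run Algorithm \ref{algMain} with any $\epstol,\delta\in(0,1)$, and let $L,\iota$ be as in \eqref{eqL}. With probability at least $1-\delta$, simultaneously for all $K\in\N$,
\[
R(K)=O\Big(d\sqrt{H^3KL^3\iota}+\sqrt{dL}\,H^2K\epsmis+K\epstol+d^{4.5}H^6L^7\iota\Big).
\]
On every sample path, the algorithm uses $O(d^4H^2L^4)$ space and $O(d^4H^2L^4|\A|)$ time per episode, and it changes its policy $O(d^2H^2L^4)$ times.
\end{thm}

Since $\epstol$ enters the costs only through a logarithm, it can be made negligible when $K$ is known.

\begin{cor}[Known $K$]\label{corKnownK}
Let $K\ge2$ and $\epstol=1/K$. With probability at least $1-\delta$,
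\[
R(K)=\tilde O\big(d\sqrt{H^3K}+\sqrt dH^2K\epsmis+d^{4.5}H^6\big).
\]
The space is $\tilde O(d^4H^2)$ and the time per episode is $\tilde O(d^4H^2|\A|)$.
\end{cor}

For small $K$, the additive term can exceed \eqref{eqVial}. A warm start removes this drawback and preserves \ref{itComp}.

\begin{cor}[Warm start]\label{corWarm}
Run \texttt{Sup-LSVI-UCB} with inputs $\epstol/(\sqrt dH^2)$ and $\delta/2$ for $K_0=d^6H^8$ episodes. Then switch to Algorithm \ref{algMain} with inputs $\epstol$ and $\delta/2$. For each $K$, with probability at least $1-\delta$,
\[
R(K)=\tilde O\Big(d\sqrt{H^3K}+\min\big\{\sqrt{d^3H^4K},\,d^{4.5}H^6\big\}+\sqrt dH^2K\epsmis+K\epstol\Big).
\]
The space and the time per episode are $\tilde O(d^8H^9|\A|)$.
\end{cor}
\begin{proof}
Apply \eqref{eqVial} and its complexity bounds to the first $\min\{K,K_0\}$ episodes. If $K>K_0$, apply Theorem \ref{thmMain} to the rest, and note that $\sqrt{d^3H^4K_0}=d^{4.5}H^6$.
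\end{proof}

\begin{rem}[Comparison to prior work]
Theorem \ref{thmMain} improves Theorem 1 of \citet{vial2022} in three ways. The $\sqrt K$ term shrinks by $\sqrt{dH}$. The factor $\epstol^{-2}$ in the costs becomes polylogarithmic. The logarithmic factor multiplying $K\epsmis$ falls from $\sqrt{\log^3(d/\epstol)\log(3dH/\delta)}$ to $\sqrt L$. The bound \eqref{eqVial} is below the trivial $HK$ only if $K_{\text{tol}}\gtrsim d^3H^2$, and throughout that range the costs in Theorem \ref{thmMain} are the smaller ones, up to logarithms. The regret in Corollary \ref{corWarm} is never worse than \eqref{eqVial} beyond logarithms, because $\sqrt{d^3H^4K}\le\sqrt dH^2K\epstol$ when $K\ge(d/\epstol)^2$.
\end{rem}

\begin{rem}[Optimality]\label{remOptimal}
For $d,H$ above absolute constants and $K\ge\mathrm{poly}(d,H)$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some LMDP \citep{zhou2021}. Combine this with Proposition \ref{propLower} and with Corollary \ref{corKnownK} for $\delta=1/K$. In that range, the minimax expected regret over MLMDPs with finite action sets is
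\[
\tilde\Theta\big(d\sqrt{H^3K}+\min\{\sqrt dH^2\epsmis,H\}K\big).
\]
\end{rem}

\begin{rem}[Additive term]
We do not claim that $d^{4.5}H^6$ is tight. It is incomparable with the term $d^5H^4$ that \citet{zhao2026} obtain for $\epsmis=0$ and known rewards. In their setting, running their algorithm for the first $d^7H^9$ episodes and ours afterwards gives their worst-case bound $\tilde O(d\sqrt{H^3K}+d^5H^4)$ with memory polylogarithmic in $K$.
\end{rem}

Appendix \ref{appMainProof} proves Theorem \ref{thmMain} in four stages.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item Every label function is fixed before the transition to which it is applied. Certificates are therefore valid by a martingale inequality, with no covering of value functions (Lemma \ref{lemCert}).
\item The gap at step $h$ is at most the expected \emph{frozen} gap at step $h+1$, plus radii and bias (Lemma \ref{lemOneStep}).
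\item By Proposition \ref{propRestart}, monitors with $\kappa\ge8H\epsmis$ never reach their cap. We may then replace frozen gaps by current ones and unroll over $h$ (Lemma \ref{lemMultiStep}).
\item We use this recursion twice (Appendix \ref{appRegret}). With $c=\bar c$ it bounds the total drift independently of $K$. With $c=0$ it bounds the regret.
\end{itemize}

\section{Other results}\label{secLower}

The factor $\sqrt d$ multiplying $\epsmis$ is known to be necessary \citep{du2020,lattimore2020,zanette2020}. \citet{vial2022} note that quadratic dependence on the horizon was conjectured for a related discounted problem. For MLMDPs, both factors can be forced at once. We place the nearly orthogonal features of \citet{du2020} and \citet{lattimore2020} in a chain like that of \citet{zhou2021}.

\begin{prop}[Lower bound]\label{propLower}
Let $d\ge8$, $H\ge2$, $K\ge1$, and $\epsmis>0$. For every algorithm, even one that knows $\epsmis$, there is an MDP with two states and $4K$ actions that satisfies Assumption \ref{assLin} and has
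\[
\E R(K)\ge\frac K{100}\min\left\{H,\ \frac{H^2\epsmis}4\sqrt{\frac{d-2}{\log(4K)}}\right\}.
\]
\end{prop}
\begin{proof}[Proof idea]
At each step, one hidden action leads with probability about $\sqrt d\,\epsmis$ to a rewarding absorbing state. The other actions are indistinguishable from one another. Missing the hidden action costs about $H$ times this probability, at each of about $H$ steps. The full proof is in Appendix \ref{appLowerProof}.
\end{proof}

\section{Conclusion}

The minimax regret of MLMDPs can be attained, up to logarithms and an additive polynomial in $d$ and $H$, without knowing $\epsmis$ and without storing transitions. It remains open how far the additive term and the $\tilde O(d^4H^2)$ space can be reduced. We also do not know whether the factor $\sqrt L$ multiplying $K\epsmis$ can be removed.

\newpage\appendix\allowdisplaybreaks

\section{Theorem \ref{thmMain} proof}\label{appMainProof}

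Appendix \ref{appSimple} collects deterministic facts, and Appendix \ref{appConc} defines the good event. Appendices \ref{appEst} and \ref{appStale} control the errors caused by estimation and by stale targets. Appendix \ref{appRegret} derives the regret bound. The concentration proofs and the complexity analysis are in Appendix \ref{appDetails}.

\subsection{Simple results}\label{appSimple}

\begin{clm}[Nested estimates]\label{clmNested}
The following hold pointwise for all $h$ and $k\ge1$. We omit the subscript $h$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item $Q^{k-1,-}\le Q^{k,-}\le Q^{k,+}\le Q^{k-1,+}$.
\item $Q^{k,+}\ge\min\{Q^{k-1,+},\hat Q^{k,+}\}$ and $Q^{k,-}\le\max\{Q^{k-1,-},\hat Q^{k,-}\}$.
\item Wherever $Q^{k,-}<Q^{k,+}$, we have $\hat Q^{k,-}\le Q^{k,-}$ and $Q^{k,+}\le\hat Q^{k,+}$.
\item $V^{k,+}$, $U^{k,+}$, $A^{k,+}$, $G^k$, and $F^{k,c}$ are nonincreasing in $k$, while $V^{k,-}$, $U^{k,-}$, and $A^{k,-}$ are nondecreasing.
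\item $|A^{k,\pm}|\le\rho$, and $|U^{\tau,\pm}-U^{k,\pm}|\le B^\tau$ for $\tau\le k$.
\end{enumerate}
Moreover, $0\le G_h^k(s_h^k)\le g_h^k\le H$.
\end{clm}
\begin{proof}
Parts (a) and (b) are immediate from \eqref{eqQ}. A projection onto an interval can increase its argument only by returning the left endpoint, and can decrease it only by returning the right endpoint. If $Q^{k,-}<Q^{k,+}$, the first projection in \eqref{eqQ} did not return its left endpoint and the second did not return its right endpoint. This gives (c).

By (a), the intervals $[V^{k,-}(s),V^{k,+}(s)]$ are nested. Up to time $k^\circ(s)$ we have $U=V$ and $A=0$, and afterwards $U$ is constant. This gives (d). From time $k^\circ(s)$ on, both $U$ and $V$ lie in an interval of length at most $\rho$, so $|A|\le\rho$. If $G^\tau(s)\le\rho$, then $U^{k,\pm}(s)=U^{\tau,\pm}(s)$. Otherwise both values lie in $[V^{\tau,-}(s),V^{\tau,+}(s)]$, which has length $B^\tau(s)$. This gives (e).

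The last statement holds because $V_h^{k,+}(s_h^k)=Q_h^{k,+}(s_h^k,a_h^k)$ and $V_h^{k,-}(s_h^k)\ge Q_h^{k,-}(s_h^k,a_h^k)$.
\end{proof}

The step-$(h+1)$ functions in \eqref{eqSamples} are at most $H-1$ in absolute value. Hence every sample satisfies $|y-p|\le H$, $|y-\E_h^ky|\le H$, and $z\in[0,H]$. The next two claims concern a single copy of \texttt{Sup-Reg}.

\begin{clm}[Dataset bound and coverage]\label{clmData}
At all times, $n_l<D2^l$. If a sample has phase $l+1\ge2$, then the latest phase-$l$ certificate covers its feature.
\end{clm}
\begin{proof}
A phase-$l$ sample has $\omega\le1$ and $\omega\|x\|_{\Lambda_l^{-1}}^2=2^{-l}$, so it multiplies $\det\Lambda_l$ by $1+2^{-l}$. Suppose that $n_l$ reaches $D2^l$. Using $(1+2^{-l})^{2^l}\ge2$ and the AM--GM inequality for the eigenvalues,
\[
2^D\le\frac{\det\Lambda_l}{\lambda^d}\le\Big(1+\frac{D2^l}{d\lambda}\Big)^d\le(1+8^L)^d<16^{Ld}=2^D,
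\]
a contradiction.

Each update also satisfies $\Lambda_l+\omega xx^\trans\preceq(1+2^{-l})\Lambda_l$. Let $\Lambda$ be the matrix of the latest phase-$l$ certificate. Fewer than $2^l$ updates have occurred since it was published, so $\Lambda_l\preceq e\Lambda$. A sample of phase $l+1$ has $\|x\|^2_{\Lambda_l^{-1}}\le2^{-l}$, and hence $\|x\|^2_{\Lambda^{-1}}\le3\cdot2^{-l}$.
\end{proof}

Define the \emph{width} of a sample of phase $l+1\ge2$ as $\beta=\min\{H,b\}$, where $b$ is the radius of the latest phase-$l$ certificate. A sample of phase $1$ has width $H$. Let $\varepsilon_L=H\sqrt{D\iota2^{-L}}$.

\begin{clm}[Sum of widths]\label{clmWidths}
Consider the first $n$ samples of a copy. Let $W=\sum(y-p)^2$ and $Z=\sum z$, with all sums taken over these samples. Then
\begin{equation}\label{eqWidthSum}
\sum\beta\lesssim D\big(\sqrt{L\iota W}+Z+LH\iota\big)+n\big(\varepsilon_L+2^{-L}Z\big).
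\end{equation}
If $Z=0$, then also
\begin{equation}\label{eqWidthSq}
\sum(\beta-40\varepsilon_L)_+^2\lesssim LD^2H^2\iota .
\end{equation}
\end{clm}
\begin{proof}
Let $W_l$ and $Z_l$ be the counters after the $n$ samples. They bound all earlier values, and $W_l\le H^2D2^l$ by Claim \ref{clmData}. Samples of phase $1$ contribute at most $2DH$ to $\sum\beta$. For $l\in[L-1]$ there are fewer than $D2^{l+1}$ samples of phase $l+1$, and they contribute at most $40D(\sqrt{\iota W_l}+Z_l+H\iota)$. A sample of phase $L+1$ has width at most $40\varepsilon_L+20\cdot2^{-L}Z$, since $\iota\le2^L$. Summing over phases and applying Cauchy--Schwarz gives \eqref{eqWidthSum}.

If $Z=0$, a sample of phase $l+1$ has $\beta\le40H\sqrt{D\iota2^{-l}}$ for every $l\in\{0,\dots,L\}$. This follows from \eqref{eqCert} when $\iota\le2^l$, and from $\beta\le H$ otherwise. So phase $L+1$ contributes nothing to \eqref{eqWidthSq}, and every other phase contributes $O(D^2H^2\iota)$.
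\end{proof}

\subsection{Concentration}\label{appConc}

For a step-$h$ copy, we index samples by their episode $\tau$. Let $\Psi_l$ be the current set of phase-$l$ samples, and put $\xi_\tau=y_\tau-\E_h^\tau y_\tau$. Also define
\begin{gather*}
\I_h^c=\{k\in\N:g_h^k\ge(H-h+1)c\},\qquad\psi_h^k=r_h^k+V_{h+1}^\star(s_{h+1}^k)-Q_h^\star(s_h^k,a_h^k),\\
X^k=\sum_{h=1}^H\big(g_h^k-G_{h+1}^k(s_{h+1}^k)\big)=g_1^k+\sum_{h=2}^H\big(g_h^k-G_h^k(s_h^k)\big).
\end{gather*}
By Claim \ref{clmNested}, $X^k\in[0,H^2]$. Let $\G$ be the event that all of the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} For every step $h$, every copy at that step, and every $l\in[L]$, at all times,
\[
2^{l/2}\Big\|\sum_{\tau\in\Psi_l}\omega_\tau x_\tau\xi_\tau\Big\|_{\Lambda_l^{-1}}\le7\big(\sqrt{\iota W_l}+H\iota\big),\qquad\sum_{\tau\in\Psi_l}\E_h^\tau z_\tau\le2Z_l+2H\iota .
\]
\item\label{G2} For all $h$, $c$, and $k$, with $t=t_h^k$, $J=\I_h^c\cap[t,k]$, and $F^\tau=F_{h+1}^{\tau,c}$,
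\begin{align*}
\sum_{\tau\in J}(F^t-F^\tau)(s_{h+1}^\tau)&\le2\sum_{\tau\in J}P_h^\tau(F^t-F^\tau)+H\iota,\\
\sum_{\tau\in J}P_h^\tau F^\tau&\le2\sum_{\tau\in J}F^\tau(s_{h+1}^\tau)+2H\iota .
\end{align*}
\item\label{G3} For all $h$, $c$, and $K$, with sums over $k\in\I_h^c\cap[K]$,
\[
\sum_kP_h^kF_{h+1}^{t_h^k,c}\le\big(1+\tfrac1H\big)\sum_kF_{h+1}^{t_h^k,c}(s_{h+1}^k)+2H^2\iota .
\]
\item\label{G4} For all $K$,
\[
\sum_{k=1}^K\E_1^kX^k\le2\sum_{k=1}^KX^k+2H^2\iota,\qquad\sum_{k=1}^K\sum_{h=1}^H(\psi_h^k)^2\le12H^2K+H^3\iota .
\]
\end{enumerate}

\begin{lem}[Concentration]\label{lemConc}
$\P(\G)\ge1-\delta$.
\end{lem}
The proof is in Appendix \ref{appConcDetails}.

\subsection{Estimation error}\label{appEst}

Let $\zeta=3\sqrt DH\epsmis$.

\begin{lem}[Certificate error]\label{lemCert}
On $\G$, suppose that $(l,\Lambda^{-1},w,b)\in\mathcal C_h^k$ covers $\phi(s,a)$. Then $|\phi(s,a)^\trans w-f(s,a)|\le b+\zeta$, where
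\[
f=T_hV_{h+1}^{t,\pm}\ \text{ for }(\val,\pm),\qquad f=P_hA_{h+1}^{t,\pm}\ \text{ for }(\adv,\pm),\qquad f=T_hU_{h+1}^{k,\pm}\ \text{ for }(\rf,\pm).
\]
In the first two cases, $t\le k$ is the first episode of the epoch of the publishing copy.
\end{lem}
\begin{proof}
In each case $f=\chi r_h+P_hY$, where $\chi\in\{0,1\}$ and $|Y|\le H-1$. Let $w^\circ=\chi\theta_h+\int Y\,d\mu_h$. Assumption \ref{assLin} gives $\|w^\circ\|_2\le H\sqrt d$ and $|f-\phi^\trans w^\circ|\le H\epsmis$.

Take $\Psi_l$, $W_l$, and $Z_l$ at the time of publication. For $\tau\in\Psi_l$, write
\[
y_\tau=x_\tau^\trans w^\circ+\xi_\tau+\Delta_\tau+\Delta_\tau',\qquad\Delta_\tau=f(s_h^\tau,a_h^\tau)-x_\tau^\trans w^\circ,\qquad\Delta'_\tau=\E_h^\tau y_\tau-f(s_h^\tau,a_h^\tau).
\]
Then $|\Delta_\tau|\le H\epsmis$. For types $\val$ and $\adv$ we have $\Delta'_\tau=0$. For type $\rf$, Claim \ref{clmNested}(e) gives
\[
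|\Delta'_\tau|=\big|P_h^\tau(U_{h+1}^{\tau,\pm}-U_{h+1}^{k,\pm})\big|\le P_h^\tau B_{h+1}^\tau=\E_h^\tau z_\tau .
\]
These are pathwise statements, so it does not matter that $f$ depends on data observed after episode $\tau$.

Put $x=\phi(s,a)$, $m=2^l$, and $\alpha_\tau=\omega_\tau x^\trans\Lambda^{-1}x_\tau$. Then
\[
x^\trans(w-w^\circ)=\sum_\tau\alpha_\tau\xi_\tau+\sum_\tau\alpha_\tau\Delta'_\tau-\lambda x^\trans\Lambda^{-1}w^\circ+\sum_\tau\alpha_\tau\Delta_\tau .
\]
We bound the four terms in absolute value, using $\|x\|_{\Lambda^{-1}}\le\sqrt{3/m}$.

\emph{Noise.} By Cauchy--Schwarz and \ref{G1}, the first term is at most $13(\sqrt{\iota W_l}+H\iota)/m$.

\emph{Drift.} The matrix $\Lambda$ dominates the matrix used to define $\omega_\tau$. Hence $\omega_\tau\|x_\tau\|_{\Lambda^{-1}}\le\sqrt{\omega_\tau/m}\le m^{-1/2}$, and so $|\alpha_\tau|\le\sqrt3/m$. By \ref{G1}, the second term is at most $4(Z_l+H\iota)/m$.

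\emph{Regularization.} The third term is at most $\sqrt{3/m}\,\sqrt\lambda\,H\sqrt d\le2H/m$.

\emph{Misspecification.} By Cauchy--Schwarz and Claim \ref{clmData},
\[
\Big(\sum_\tau|\alpha_\tau|\Big)^2\le\Big(\sum_\tau\omega_\tau\Big)\sum_\tau\omega_\tau(x^\trans\Lambda^{-1}x_\tau)^2\le Dm\|x\|_{\Lambda^{-1}}^2\le3D .
\]
So the fourth term is at most $\sqrt{3D}H\epsmis$.

The first three bounds sum to at most $b$. The fourth, together with $|x^\trans w^\circ-f(s,a)|\le H\epsmis$, is at most $\zeta$.
\end{proof}

\begin{lem}[Near optimism and pessimism]\label{lemOptimism}
On $\G$, for all $k$ and $h$,
\begin{equation}\label{eqBellman}
Q_h^{k,+}\ge T_hV_{h+1}^{k,+}-2\zeta,\qquad Q_h^{k,-}\le T_hV_{h+1}^{k,-}+2\zeta .
\end{equation}
Consequently, $Q_h^{k,-}-2H\zeta\le Q_h^\star\le Q_h^{k,+}+2H\zeta$, and the same holds with $V$ in place of $Q$.
\end{lem}
\begin{proof}
Lemma \ref{lemCert} and Claim \ref{clmNested}(d) give
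\[
q_{h,\val}^{k,+}\ge T_hV_{h+1}^{k,+}-\zeta,\qquad q_{h,\adv}^{k,+}\ge P_hA_{h+1}^{k,+}-\zeta,\qquad q_{h,\rf}^{k,+}\ge T_hU_{h+1}^{k,+}-\zeta .
\]
Since $V=U+A$, it follows that $\hat Q_h^{k,+}\ge T_hV_{h+1}^{k,+}-2\zeta$.

We now induct on $k$. The first inequality in \eqref{eqBellman} holds at $k=0$. If it holds at $k-1$, then $Q_h^{k-1,+}\ge T_hV_{h+1}^{k,+}-2\zeta$ by monotonicity, and Claim \ref{clmNested}(b) gives it at $k$. The second inequality is symmetric. The consequence follows by backward induction on $h$, each step losing $2\zeta$.
\end{proof}

For a type $\mathsf u$, let $\beta_{h,\mathsf u}^k$ be the sum of the widths of the two type-$\mathsf u$ samples at step $h$ of episode $k$. Define
\[
\beta_h^k=2\min\big\{\beta_{h,\val}^k,\ \beta_{h,\rf}^k+\beta_{h,\adv}^k\big\}.
\]

\begin{lem}[Gap, one-step]\label{lemOneStep}
On $\G$, for all $k$ and $h$, we have $g_h^k\le P_h^kG_{h+1}^{t}+\beta_h^k+4\zeta$, where $t=t_h^k$.
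\end{lem}
\begin{proof}
We may assume $g_h^k>0$. Claim \ref{clmNested}(c) then gives $g_h^k\le(\hat Q_h^{k,+}-\hat Q_h^{k,-})(s_h^k,a_h^k)$. We prove the bound for each argument of the minimum. If one of the widths involved equals $H$, the bound is trivial. Otherwise, by Claim \ref{clmData}, each width is the radius of a certificate in $\mathcal C_h^k$ that covers $\phi(s_h^k,a_h^k)$ and comes from a currently running copy.

Applying Lemma \ref{lemCert} to the two $\val$ certificates gives $g_h^k\le P_h^kG_{h+1}^t+2\beta_{h,\val}^k+2\zeta$. Applying it to the other four gives
\[
g_h^k\le P_h^k\big(U_{h+1}^{k,+}-U_{h+1}^{k,-}+A_{h+1}^{t,+}-A_{h+1}^{t,-}\big)+2\big(\beta_{h,\rf}^k+\beta_{h,\adv}^k\big)+4\zeta .
\]
By Claim \ref{clmNested}(d), $U_{h+1}^{k,+}-U_{h+1}^{k,-}\le U_{h+1}^{t,+}-U_{h+1}^{t,-}$. So the function inside $P_h^k$ is at most $G_{h+1}^t$.
\end{proof}

\subsection{Staleness error}\label{appStale}

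\begin{clm}[Monitors stay active]\label{clmActive}
On $\G$, a monitor with $\kappa\ge8H\epsmis$ fires fewer than $N$ times.
\end{clm}
\begin{proof}
Suppose that the step-$h$ monitor $(c,\kappa)$ fires in episode $k$. In the notation of \ref{G2}, $J$ is nonempty and
\[
\sum_{\tau\in J}(F^t-F^\tau)(s_{h+1}^\tau)>\frac1H\sum_{\tau\in J}F^\tau(s_{h+1}^\tau)+\kappa|J|+2H\iota .
\]
Substituting the two inequalities of \ref{G2} and using $H\iota+\iota\le2H\iota$, we get
\begin{equation}\label{eqFire}
\sum_{\tau\in J}P_h^\tau(F^t-F^\tau)\ge\frac1{4H}\sum_{\tau\in J}P_h^\tau F^\tau+\frac\kappa2|J| .
\end{equation}
Let the monitor fire in episodes $k_1<\dots<k_n$, with epoch starts $t_i$ and sets $J_i$. Then $t_i\le k_i<t_{i+1}$. Put $f_i=F^{t_i}$ for $i\le n$ and $f_{n+1}=F^{k_n}$. Let $\nu_i$ be the average of $P_h(\cdot|s_h^\tau,a_h^\tau)$ over $\tau\in J_i$.

The functions $f_i$ are nonincreasing in $i$, and $F^\tau\ge f_{i+1}$ for $\tau\in J_i$. Hence \eqref{eqFire} implies \eqref{eqDrop}. Since $1+16H^2/\kappa^2\le17H^24^L\le8^L$, Proposition \ref{propRestart} gives $n\le40dHL\log8<N$.
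\end{proof}

If $\epsmis>1/(16H)$, the regret bound of Theorem \ref{thmMain} follows from $R(K)\le HK$. We assume otherwise from now on. Let $\kappa$ be the smallest element of $\{2^{-1},\dots,2^{-L}\}$ that is at least $8H\epsmis$, so that $\kappa\le16H\epsmis+2^{-L}$. Fix $K$, and for $c\in\{0,\bar c\}$ define
\[
S_h(c)=\sum_{k=1}^K\big(g_h^k-(H-h+1)c\big)_+,\qquad\mathcal E_h(c)=\sum_{k=1}^K\big(\beta_h^k+4\zeta+2\kappa-c\big)_++8EH\iota,
\]
and $\mathcal E(c)=\sum_{h=1}^H\mathcal E_h(c)$.

\begin{lem}[Gap, multi-step]\label{lemMultiStep}
On $\G$, we have $S_h(c)\le e^3\mathcal E(c)$ for all $h$ and $c$. Moreover, $R(K)\lesssim\mathcal E(0)$.
\end{lem}
\begin{proof}
Fix $h$ and $c$. Write $\I=\I_h^c\cap[K]$ and $\Gamma_{h+1}=\sum_{k=1}^KF_{h+1}^{k,c}(s_{h+1}^k)$. By Claim \ref{clmActive}, the monitor $(c,\kappa)$ ends the epoch whenever its statistic exceeds $2H\iota$. Its increments are at most $H$, so the statistic never exceeds $3H\iota$. Summing over the at most $E$ epochs that meet $[K]$, with the last one cut off at $K$,
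\[
\sum_{k\in\I}F_{h+1}^{t_h^k,c}(s_{h+1}^k)\le\big(1+\tfrac1H\big)\Gamma_{h+1}+\kappa|\I|+3EH\iota .
\]
By \ref{G3}, $(1+1/H)^2\le1+3/H$, and $E\ge H$,
\[
\sum_{k\in\I}P_h^kF_{h+1}^{t_h^k,c}\le\big(1+\tfrac3H\big)\Gamma_{h+1}+2\kappa|\I|+8EH\iota .
\]
Since $G_{h+1}^t\le F_{h+1}^{t,c}+(H-h)c$, Lemma \ref{lemOneStep} gives
\[
g_h^k-(H-h+1)c\le P_h^kF_{h+1}^{t_h^k,c}+\beta_h^k+4\zeta-c .
\]
The left side sums to $S_h(c)$ over $k\in\I$. Therefore
\begin{equation}\label{eqRecursion}
S_h(c)\le\big(1+\tfrac3H\big)\Gamma_{h+1}+\mathcal E_h(c).
\end{equation}
By Claim \ref{clmNested}, $\Gamma_{h+1}\le S_{h+1}(c)$. Unrolling \eqref{eqRecursion} proves the first statement.

For the second, the lower estimate in \eqref{eqBellman} gives
\[
(Q_h^{k,+}-T_hV_{h+1}^{k,+})(s_h^k,a_h^k)\le g_h^k-P_h^kG_{h+1}^k+2\zeta .
\]
Sum over $h$ and apply $\E_1^k$. Because $\pi^k$ is greedy, the left side telescopes to $V_1^{k,+}(s_1^k)-V_1^{\pi^k}(s_1^k)$. The right side becomes $\E_1^kX^k+2H\zeta$. With Lemma \ref{lemOptimism} and \ref{G4}, this yields
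\[
R(K)\le4HK\zeta+2\sum_{k=1}^KX^k+2H^2\iota .
\]
The first and last terms are each at most $\mathcal E(0)$. Finally, \eqref{eqRecursion} with $c=0$ gives
\[
\sum_{k=1}^KX^k=\sum_{h=1}^H\big(S_h(0)-\Gamma_{h+1}\big)\le\frac3H\sum_{h=1}^H\Gamma_{h+1}+\mathcal E(0)\le(3e^3+1)\mathcal E(0).\qedhere
\]
\end{proof}

\subsection{Regret bound}\label{appRegret}

We work on $\G$ and bound $\mathcal E(0)$. Let $M=d^{3.5}H^5L^6\iota$ and $\epseff=4\zeta+2\kappa+160\varepsilon_L$. By \eqref{eqL},
\begin{equation}\label{eqTails}
\varepsilon_L+2^{-L}M\lesssim\epstol/H,\qquad HK\epseff\lesssim\sqrt{dL}\,H^2K\epsmis+K\epstol .
\end{equation}

{\bf A crude bound:} Let $\tilde\beta_h^k=(2\beta_{h,\val}^k-160\varepsilon_L)_+$. Applying \eqref{eqWidthSq} to the at most $2E$ copies of type $\val$ at step $h$ gives
\[
\sum_{k=1}^K(\tilde\beta_h^k)^2\lesssim ELD^2H^2\iota\lesssim d^3H^3L^5\iota .
\]
By the AM--GM inequality, $\beta_h^k\le160\varepsilon_L+\bar c/2+(\tilde\beta_h^k)^2/(2\bar c)$. Since $1/\bar c=2HL\sqrt d$ and $EH^2\iota\lesssim M$, we obtain
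\begin{equation}\label{eqCrude}
\mathcal E(c)\le HK\big(\epseff+\bar c/2-c\big)_++O(M)\qquad\text{for }c\in\{0,\bar c\}.
\end{equation}
If $\epseff>\bar c/2$, then $\mathcal E(0)\le2HK\epseff+O(M)$, and the regret bound follows from Lemma \ref{lemMultiStep} and \eqref{eqTails}. So assume that $\epseff\le\bar c/2$. In particular, $2H\zeta\le\rho$.

{\bf Unsettled states:} Now \eqref{eqCrude} gives $\mathcal E(\bar c)\lesssim M$. Since $(H-h+1)\bar c\le\rho/2$, Lemma \ref{lemMultiStep} shows that for every $h$,
\begin{equation}\label{eqUnsettled}
\sum_{k=1}^KB_h^k(s_h^k)\le\sum_{k=1}^Kg_h^k\ind(g_h^k>\rho)\le2S_h(\bar c)\lesssim M .
\end{equation}
As $\rho\le1$ and $g_h^k\le H$, this also gives $\sum_{k=1}^K(g_h^k)^2\lesssim K+HM$.

{\bf Advantage widths:} A copy of type $\adv$ with $n$ samples has $W\le n\rho^2$ and $Z=0$. We sum \eqref{eqWidthSum} over epochs using Cauchy--Schwarz, and then over steps. Using $\rho^2E\lesssim H$, $ELH\iota\lesssim M$, and \eqref{eqTails},
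\begin{equation}\label{eqAdv}
\sum_{h,k}\beta_{h,\adv}^k\lesssim H\big(D\rho\sqrt{L\iota EK}+EDLH\iota+K\varepsilon_L\big)\lesssim D\sqrt{L\iota H^3K}+HDM+K\epstol .
\end{equation}

{\bf Reference widths:} Fix a sign. Let $W^{(h)}$ and $Z^{(h)}$ be the totals of Claim \ref{clmWidths} for the step-$h$ copy of type $\rf$. By \eqref{eqUnsettled}, $Z^{(h)}\lesssim M$. The sample of episode $k$ satisfies
\[
y-p=\psi_h^k+(U_{h+1}^{k,\pm}-V_{h+1}^\star)(s_{h+1}^k)+(Q_h^\star-Q_h^{k,+})(s_h^k,a_h^k).
\]
By Claim \ref{clmNested} and Lemma \ref{lemOptimism}, the last two terms are at most $\rho+g_{h+1}^k+2H\zeta$ and $g_h^k+2H\zeta$ in absolute value. Hence $|y-p|\le|\psi_h^k|+g_h^k+g_{h+1}^k+3$. By \ref{G4},
\[
\sum_{h=1}^HW^{(h)}\lesssim H^2K+H^3\iota+H(K+HM)\lesssim H^2(K+M).
\]
We sum \eqref{eqWidthSum} over $h$ using Cauchy--Schwarz. With $LH\iota\le M$ and \eqref{eqTails},
\begin{align}
\sum_{h,k}\beta_{h,\rf}^k&\lesssim D\sqrt{L\iota H^3(K+M)}+HDM+HK(\varepsilon_L+2^{-L}M)\notag\\
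&\lesssim D\sqrt{L\iota H^3K}+HDM+K\epstol .\label{eqRef}
\end{align}

{\bf Conclusion:} By the definition of $\beta_h^k$,
\[
\mathcal E(0)\le2\sum_{h,k}\big(\beta_{h,\rf}^k+\beta_{h,\adv}^k\big)+HK\epseff+8EH^2\iota .
\]
Substituting \eqref{eqTails}, \eqref{eqAdv}, \eqref{eqRef}, and $D=4dL$, Lemma \ref{lemMultiStep} gives
\[
R(K)\lesssim d\sqrt{H^3KL^3\iota}+\sqrt{dL}\,H^2K\epsmis+K\epstol+d^{4.5}H^6L^7\iota .
\]
The event $\G$ does not depend on $K$, so by Lemma \ref{lemConc} this holds for all $K$ with probability at least $1-\delta$. \qed

\section{Theorem \ref{thmMain} proof details}\label{appDetails}

\subsection{Concentration details}\label{appConcDetails}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $u>0$ with probability at most $1/u$.

\begin{clm}[Nonnegative sums]\label{clmChernoff}
Let $(\F_k)$ be a filtration. Let $Y_k\in[0,C]$ be $\F_{k+1}$-measurable, let $\bar Y_k=\E[Y_k|\F_k]$, and let $\eta\in(0,1]$. Each of the following holds for all $n$ with probability at least $1-e^{-\iota}$:
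\[
\text{(i)}\ \ \sum_{k\le n}Y_k\le2\sum_{k\le n}\bar Y_k+C\iota,\qquad\text{(ii)}\ \ \sum_{k\le n}\bar Y_k\le(1+\eta)\sum_{k\le n}Y_k+\frac{2C\iota}\eta .
\]
\end{clm}
\begin{proof}
Rescale so that $C=1$. Convexity gives $\E[e^{uY_k}|\F_k]\le\exp((e^u-1)\bar Y_k)$ for all $u\in\R$. So $\exp(u\sum Y_k-(e^u-1)\sum\bar Y_k)$ is a supermartingale. Apply Ville's inequality with $u=1$ for (i). For (ii), take $u=-\eta$ and use $1-e^{-\eta}\ge\eta/(1+\eta)$.
\end{proof}

\begin{clm}[Vector sums]\label{clmVector}
Fix a step $h$, a copy, a phase $l$, and $\gamma\in(0,\frac1{2H}]$. Let $\Xi=2^{l/2}\|\sum_{\tau\in\Psi_l}\omega_\tau x_\tau\xi_\tau\|_{\Lambda_l^{-1}}$ and $\Sigma=\sum_{\tau\in\Psi_l}\E_h^\tau\xi_\tau^2$. With probability at least $1-2e^{-\iota}$, we have $\Xi\le\gamma\Sigma+\iota/\gamma$ at all times.
\end{clm}
\begin{proof}
Whether episode $k$ joins $\Psi_l$ is $\F_h^k$-measurable. Suppose that it does. Using the values of $\Lambda_l$ and $\Psi_l$ before the update, let
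\[
u=2^{l/2}\Lambda_l^{-1/2}\sum_{\tau\in\Psi_l}\omega_\tau x_\tau\xi_\tau,\qquad v=2^{l/2}\omega_k\Lambda_l^{-1/2}x_k .
\]
Both vectors are $\F_h^k$-measurable, and $\|v\|_2^2=\omega_k\le1$. The old value of $\Xi$ is $\|u\|_2$. The new value is at most $\|u+\xi_kv\|_2$, because $\Lambda_l$ only grows.

Let $\varphi(\xi)=\cosh(\gamma\|u+\xi v\|_2)$. For $j\ge1$, the second derivative of $\|u+\xi v\|_2^{2j}$ in $\xi$ is at most $2j(2j-1)\|u+\xi v\|_2^{2j-2}$. The power series of $\cosh$ then gives $\varphi''\le\gamma^2\varphi$. Also $\varphi(\xi)\le e^{\gamma|\xi|}\varphi(0)\le2\varphi(0)$ for $|\xi|\le H$. Since $\xi_k$ is centered and $|\xi_k|\le H$, Taylor's theorem gives
\[
\E_h^k\varphi(\xi_k)\le\varphi(0)\big(1+\gamma^2\E_h^k\xi_k^2\big).
\]
Hence $\cosh(\gamma\Xi)e^{-\gamma^2\Sigma}$ is a supermartingale that starts at $1$. With probability at least $1-2e^{-\iota}$ it stays below $e^\iota/2$. The claim follows from $\cosh x\ge e^x/2$.
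\end{proof}

\begin{proof}[Proof of Lemma \ref{lemConc}]
For statements about step $h$ we use the filtration $(\F_h^k)_k$. We identify a copy by its type, its sign, and (for $\val$ and $\adv$) the index in $[E]$ of its epoch. Membership of episode $k$ in a given epoch, in $\I_h^c$, or in $\Psi_l$ is $\F_h^k$-measurable. So Claim \ref{clmChernoff} applies to sums restricted to such sets.

\emph{Event \ref{G1}.} Apply Claim \ref{clmVector} for each $\gamma\in\{2^{-j}/H:j\in[L]\}$. By Claim \ref{clmData}, $\Sigma\le H^2D2^L\le H^24^L$, so $\gamma^*=\sqrt{\iota/\Sigma}\ge2^{-L}/H$. If $\gamma^*\ge1/(2H)$, use $\gamma=1/(2H)$. Otherwise use a grid point in $[\gamma^*/2,\gamma^*]$. In both cases $\Xi\le3\sqrt{\iota\Sigma}+2H\iota$.

Since $p_\tau$ is $\F_h^\tau$-measurable, $\E_h^\tau\xi_\tau^2\le\E_h^\tau(y_\tau-p_\tau)^2$. Claim \ref{clmChernoff}(ii) with $\eta=1$ therefore gives $\Sigma\le2W_l+2H^2\iota$. Together these bounds yield the first inequality of \ref{G1}. The second is Claim \ref{clmChernoff}(ii) with $\eta=1$. The failure probability is at most $(2L+2)e^{-\iota}$ for each copy and phase.

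\emph{Events \ref{G2} and \ref{G3}.} For \ref{G2}, apply (i), and (ii) with $\eta=1$, for each $h$, $c$, and epoch index. The summands lie in $[0,H]$ by Claim \ref{clmNested}(d). For \ref{G3}, apply (ii) with $\eta=1/H$ for each $h$ and $c$.

\emph{Event \ref{G4}.} We use the filtration $(\F_1^k)_k$. The first inequality is (ii) with $\eta=1$ and $C=H^2$. The second is (i) with $C=H^3$, once we show that $\E_1^k\sum_h(\psi_h^k)^2\le6H^2$. Since $0\le P_h^kV_{h+1}^\star\le V_h^\star(s_h^k)\le H$,
\begin{align*}
\E_1^k\sum_h\big(V_{h+1}^\star(s_{h+1}^k)-P_h^kV_{h+1}^\star\big)^2&=\E_1^k\sum_h\big(V_{h+1}^\star(s_{h+1}^k)^2-(P_h^kV_{h+1}^\star)^2\big)\\
&\le\E_1^k\sum_h\big(V_h^\star(s_h^k)^2-(P_h^kV_{h+1}^\star)^2\big)\\
&\le2H\,\E_1^k\sum_h\big(V_h^\star(s_h^k)-P_h^kV_{h+1}^\star\big)=2HV_1^\star(s_1^k)\le2H^2 .
\end{align*}
The reward noise is at most $1$ in absolute value, so $\E_1^k\sum_h(\psi_h^k)^2\le2H+4H^2\le6H^2$.

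\emph{Union bound.} Each step has at most $4E+2$ copies, and $E\le201dHL^2$. The total failure probability is at most
\[
\big(H(4E+2)L(2L+2)+4HE+2H+2\big)e^{-\iota}\le32HEL^2e^{-\iota}\le10^4dH^2L^4e^{-\iota}\le\delta .\qedhere
\]
\end{proof}

\subsection{Complexity analysis}

By Claim \ref{clmData}, each copy publishes at most $D$ certificates per phase. Each step therefore accumulates at most $n_{\mathcal C}=(4E+2)LD=O(d^2HL^4)$ certificates, each of size $O(d^2)$. We store them in order of publication, grouped by episode.

If $\mathcal C_h^k=\mathcal C_h^{k-1}$, then $Q_h^{k,\pm}=Q_h^{k-1,\pm}$. Indeed, by Claim \ref{clmNested}(c), the interval $[Q_h^{k-1,-},Q_h^{k-1,+}]$ is either a point or is contained in $[\hat Q_h^{k,-},\hat Q_h^{k,+}]$. In both cases \eqref{eqQ} leaves it unchanged. So the policy changes at most $Hn_{\mathcal C}$ times, and \eqref{eqQ} needs to be applied only once per group.

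To evaluate the step-$h$ functions at a state $s$, we scan the list once for each action. During a scan we maintain the six values $q_{h,\mathsf u}^{\cdot,\pm}(s,a)$ and apply \eqref{eqQ} after each group. For each group we keep the running maxima over actions. This produces the entire history of $V_h^{\cdot,\pm}(s)$ in $O(d^2n_{\mathcal C}|\A|)$ time and $O(n_{\mathcal C}+d)$ working space. The values of $G$, $F$, $U$, $A$, and $B$ at the current or any earlier episode can be read from this history. The epoch start $t_h^k$ is stored as a pointer into the step-$(h+1)$ list.

An episode needs $O(H)$ such evaluations. Updating or replacing the running copies and the monitors takes $O(d^2HL)$ further time and space, with inverses maintained by the Sherman--Morrison formula. In total, the space is $O(d^2Hn_{\mathcal C})=O(d^4H^2L^4)$ and the time per episode is $O(d^4H^2L^4|\A|)$. This completes the proof of Theorem \ref{thmMain}. \qed

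\section{Proofs of propositions}

\subsection{Proposition \ref{propRestart} proof}\label{appRestartProof}

{\bf Passing to vectors:} Let $x_i$ be the convex combination of features with the same coefficients as $\nu_i$. Then $\|x_i\|_2\le1$, and $|\nu_i(f)-x_i^\trans\int f\,d\mu_h|\le\epsmis\|f\|_\infty$ for all bounded measurable $f$. Let $u_j=\int(f_j-f_{j+1})\,d\mu_h$. For any signs $\sigma_j$ and any $i\in\{0,\dots,n\}$, monotonicity gives
\begin{equation}\label{eqSigns}
\Big|\sum_{j>i}\sigma_j(f_j-f_{j+1})\Big|\le f_{i+1}\le H .
\end{equation}
Take $i=0$ and independent uniform signs. Assumption \ref{assLin} gives
\[
\sum_j\|u_j\|_2^2=\E\Big\|\sum_j\sigma_ju_j\Big\|_2^2\le dH^2 .
\]
Next take $i\ge1$ and let $\sigma_j$ be the sign of $x_i^\trans u_j$. Then \eqref{eqSigns} gives $\sum_{j>i}|x_i^\trans u_j|\le\nu_i(f_{i+1})+H\epsmis$, so the misspecification is paid only once for the whole sum. We also have $x_i^\trans u_i\ge\nu_i(f_i-f_{i+1})-H\epsmis$. Combining these bounds with \eqref{eqDrop} and $\kappa\ge8H\epsmis$,
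\begin{equation}\label{eqDominant}
x_i^\trans u_i\ge\frac1{4H}\sum_{j>i}|x_i^\trans u_j|+\frac\kappa4\qquad\text{for all }i\in[n].
\end{equation}

{\bf Thinning:} Keep each index independently with probability $1/(8H)$. Call $i$ \emph{good} if it is kept and the sum of $|x_i^\trans u_j|$ over the kept $j>i$ is at most $x_i^\trans u_i$. This sum is independent of whether $i$ is kept, and by \eqref{eqDominant} its mean is at most $x_i^\trans u_i/2$. By Markov's inequality, $i$ is good with probability at least $1/(16H)$. Hence there is a set $J\subset[n]$ with $|J|\ge n/(16H)$ such that
\[
\sum_{j\in J,\,j>i}|x_i^\trans u_j|\le x_i^\trans u_i\quad\text{and}\quad x_i^\trans u_i\ge\frac\kappa4\qquad\text{for all }i\in J.
\]

{\bf Determinant argument:} For $i\in J$, let $\Omega_i=(\kappa/4)^2I+\sum_{j\in J,\,j>i}u_ju_j^\trans$. The last display gives $\|x_i\|_{\Omega_i}^2\le2(x_i^\trans u_i)^2$. By Cauchy--Schwarz, $\|u_i\|_{\Omega_i^{-1}}^2\ge1/2$. Add the matrices $u_iu_i^\trans$ for $i\in J$ to $(\kappa/4)^2I$ in decreasing order of $i$. Each addition multiplies the determinant by at least $3/2$, and the final trace is at most $d(\kappa/4)^2+dH^2$. Therefore
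\[
(3/2)^{|J|}\le(1+16H^2/\kappa^2)^d .
\]
The result follows from $n\le16H|J|$ and $16/\log(3/2)<40$. \qed

\subsection{Proposition \ref{propLower} proof}\label{appLowerProof}

{\bf Construction:} Let $\A=[4K]$ and $\gamma=2\sqrt{\log(4K)/(d-2)}$. Draw vectors $v_a$, $a\in\A$, independently and uniformly from $\{\pm(d-2)^{-1/2}\}^{d-2}$. By Hoeffding's inequality, a given pair has $|v_a^\trans v_{a'}|>\gamma$ with probability at most $2/(4K)^2$. By a union bound, we can fix unit vectors with $|v_a^\trans v_{a'}|\le\gamma$ for all $a\ne a'$.

Let $p=\min\{1/H,\epsmis/(2\gamma)\}$, and draw $a_1^\star,\dots,a_H^\star$ independently and uniformly from $\A$. The states are $0$ and $1$, and every episode starts at $0$. The reward equals the current state, and state $1$ is absorbing. From state $0$ at step $h$, action $a_h^\star$ leads to state $1$ with probability $p$. Every other action stays at $0$.

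To check Assumption \ref{assLin}, take
\begin{gather*}
\phi(0,a)=(1,v_a,0)/\sqrt2,\qquad\phi(1,a)=\theta_h=(0,0,1),\\
\mu_h(\{0\})=(\sqrt2,-\sqrt2\,pv_{a_h^\star},0),\qquad\mu_h(\{1\})=(0,\sqrt2\,pv_{a_h^\star},1).
\end{gather*}
The rewards are exactly linear. So are the transitions, except at $(0,a)$ with $a\ne a_h^\star$, where the $\ell_1$ error is at most $2p\gamma\le\epsmis$. Since $p\le1/2$,
\[
\|\mu_h(\{0\})\|_2+\|\mu_h(\{1\})\|_2\le\sqrt{5/2}+\sqrt{3/2}<\sqrt8\le\sqrt d .
\]
Thus the instance also satisfies the normalization of \citet{vial2022}.

{\bf Cost of a miss:} Let $\Delta_h=V_h^\star(1)-V_h^\star(0)$. Then $\Delta_h=1+(1-p)\Delta_{h+1}$. Since $(1-p)^{H-1}\ge1/e$, we get $\Delta_{h+1}\ge(H-h)/e$. Hence, for $a\ne a_h^\star$,
\[
V_h^\star(0)-Q_h^\star(0,a)=p\Delta_{h+1}\ge p(H-h)/e .
\]

{\bf Probability of a miss:} Fix $h$. Condition on the other hidden actions, on the randomness of the algorithm, and on independent uniform variables that drive the transitions. Until $a_h^\star$ is first played in state $0$ at step $h$, the run coincides with the run in which step $h$ has no hidden action. The latter run does not depend on $a_h^\star$, and it tries at most $K$ actions at step $h$. So $a_h^\star$ is played in state $0$ at step $h$ during the $K$ episodes with probability at most $1/4$. Under any policy, $\P(s_h^k=0)\ge(1-p)^{H-1}\ge1/e$. Therefore
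\[
\P(s_h^k=0,\ a_h^k\ne a_h^\star)\ge\frac1e-\frac14>\frac19 .
\]

{\bf Conclusion:} Averaging over the hidden actions,
\[
\E R(K)=\sum_{k=1}^K\sum_{h=1}^H\E\big[V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\big]\ge\frac{KpH(H-1)}{18e}\ge\frac{KpH^2}{100}.
\]
Some choice of hidden actions attains at least this average. Substituting the value of $p$ gives the proposition. \qed

\end{document}
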